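# Kullback-Leibler Projections in Poisson Regression: a Sharp Stability Threshold for Quadratic Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk bounds of Leblanc and Letué for Poisson regression assume that both the log-mean $f$ and its Kullback-Leibler projection on the model are bounded. We study when the second assumption follows from $|f|\le B$. For compactly supported wavelets at a single scale it does, with the bound $Ce^{4B}$ at every level. For locally refined models it can fail. Consider projections, for Lebesgue measure, on continuous piecewise quadratics whose adjacent cells have length ratios at least $\rho\in[0,1)$. We prove that they are uniformly bounded if and only if
$$e^{2B}<1+4\Big(\frac{1+\rho}{1-\rho}\Big)^3 .$$
The critical value is $5$ for all dyadic trees and $109$ for balanced ones. Above $109$ we give an explicit $f$ for which the projection, and the large-sample estimation error of maximum likelihood, grow exponentially with the dimension. Some bounded $f$ has the same behaviour for smooth splines of each degree $d\ge2$ on geometric knots. Hence Shadrin's theorem on orthogonal spline projections does not extend to Kullback-Leibler projections of arbitrary bounded functions in these degrees.

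**Keywords and phrases:** information projection, Kullback-Leibler risk, log-splines, maximum likelihood, Poisson regression, sup-norm stability, tree models, wavelets.

## 1 Introduction

The risk of a maximum likelihood estimator is usually split at the best approximation of the truth within the model. For counts with a logarithmic link, this approximation depends nonlinearly on the truth, and its size enters the variance bounds exponentially.

Let $Y_1,\dots,Y_n$ be independent Poisson variables with means $e^{f(x_i)}$, where $x_i\in[(i-1)/n,i/n]$ and $|f|\le B$. The loss is
$$K(f,h)=\int\big(e^h-e^f-e^f(h-f)\big)\,d\mu_n ,$$
where $\mu_n$ is the empirical measure of the design. A model is a finite-dimensional space $S$ of bounded functions which contains the constants. We write $\hat f_S$ for the maximum likelihood estimator and $\bar f_{S,n}$ for the minimizer of $K(f,\cdot)$ over $S$. When $\mu_n$ is replaced by Lebesgue measure, the minimizer is written $\bar f_S$.

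Proposition 3.1 of (Leblanc & Letué 2006) has the form
$$\mathbb E\big(K(f,\hat f_S)\mathbf 1_{\Omega_n}\big)\le K(f,\bar f_{S,n})+C(B)\frac{\dim S}{n},\qquad \mathbb P(\Omega_n^c)=O(n^{-2}).\tag{1.1}$$
It requires $|\bar f_{S,n}|\le B$ on the design, and their oracle inequality compares the selected estimator only with models satisfying this requirement. They treat two collections of wavelet models and suggest a third one, indexed by rooted subtrees.

Our purpose is to find out how far this requirement can be removed. For their two collections it can, at the price of a larger $B$. For trees built on continuous piecewise quadratics there is an exact critical value of $B$, and for large enough $B$ inequality (1.1) itself fails by a factor exponential in the dimension.

In (Barron & Sheu 1991) the projection is controlled in sup-norm when the approximation error is small relative to the dimension. This method is used for Poisson intensities in (Antoniadis & Bigot 2006). In (Stone 1989) uniform bounds are obtained for log-splines, for a continuous positive density and under conditions on the knots. These are perturbation results, and do not cover all bounded $f$.

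In (Abramovich & Grinshtein 2016) the variance function is assumed bounded above and below on the parameter set. In (Lerasle & Roche 2026) finite-sample bounds are obtained for a Gaussian design.

The closest results concern linear projections. In (Crouzeix & Thomée 1987) the orthogonal projection on continuous piecewise polynomials of one variable is shown to be bounded in sup-norm on all partitions. In (Shadrin 2001) de Boor's conjecture is proved: the orthogonal projection on splines of degree $d$ has sup-norm operator norm at most a constant $\Lambda_d$, whatever the knots. The instability found here is therefore a nonlinear effect. We know of no earlier example of it.

Section 2 describes the models. Section 3 states the upper bounds and Section 4 the lower bounds. The proofs are in Section 5, and three auxiliary results are proved in the Appendix.

## 2 Wavelet and spline models

### 2.1 Wavelet models at a single scale

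Let $\mu$ be Lebesgue measure or $\mu_n$, and let $D=\dim S$.

**Assumption 1.** *For some $\alpha\ge3$, the model has a $\mu$-orthonormal basis whose elements are bounded by $\alpha\sqrt D$ and vanish outside intervals of length at most $\alpha/D$. No point lies in more than $\alpha$ of these intervals, and every interval of length $1/D$ has measure at most $\alpha/D$.*

The models in collections (3.1) and (3.2) of (Leblanc & Letué 2006) are spanned by the scaling functions of one level and some wavelets of that level. For compactly supported wavelets on the interval, they satisfy Assumption 1 for Lebesgue measure, with $\alpha$ independent of the model. They also satisfy it for $\mu_n$ under the discrete orthonormality assumed in that paper.

### 2.2 Spline and tree models

For a finite partition $\Delta$ of $[0,1]$ into intervals, let $Q(\Delta)$ be the space of continuous functions which are quadratic on each cell. For $0\le\rho<1$, let $\mathcal P(\rho)$ be the set of partitions in which, of two adjacent cells, the shorter is at least $\rho$ times as long as the longer.

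Bisecting a cell adds to $Q(\Delta)$ two functions supported in that cell. These are the hierarchical, or interpolating, quadratic wavelets. The spaces $Q(\Delta)$ with $\Delta$ made of dyadic intervals are thus the models indexed by rooted subtrees of this basis. Such a tree is *balanced* if $\Delta\in\mathcal P(1/2)$.

### 2.3 Notations and estimation error

Throughout, $R=e^{2B}$, $x_-=\max(-x,0)$ and
$$R_\rho=1+4\Big(\frac{1+\rho}{1-\rho}\Big)^3,\qquad\text{so that}\quad R_0=5,\quad R_{1/2}=109 .$$
The letters $c,C$ denote positive constants which may change from line to line.

The projection $\bar f$ for the measure $\mu$ minimizes a strictly convex coercive function. It is characterized by
$$\int(e^{\bar f}-e^f)\,v\,d\mu=0\qquad\text{for all }v\in S.\tag{2.1}$$
Given a basis $(v_j)$ of $S$ which is orthonormal in $L_2(e^{\bar f_S}dx)$, put
$$D^*(f,S)=\sum_j\int e^fv_j^2\,dx .$$
This is the usual trace term for a misspecified likelihood (White 1982). It does not depend on the basis, so for every nonzero $v\in S$,
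$$\frac{\int e^fv^2}{\int e^{\bar f_S}v^2}\le D^*(f,S)\le e^{B+\|\bar f_S\|_\infty}\dim S.\tag{2.2}$$
The following standard fact gives its statistical meaning.

**Proposition 2.1.** *Let $f$ be Riemann integrable and let $S$ be a fixed model of continuous functions. As $n\to\infty$, $\bar f_{S,n}\to\bar f_S$ uniformly, and $n\big(K(f,\hat f_S)-K(f,\bar f_{S,n})\big)$ converges in law to a variable with mean $D^*(f,S)/2$. In particular, if (1.1) holds for arbitrarily large $n$, then $D^*(f,S)\le2C(B)\dim S$.*

## 3 Upper bounds on the projection

### 3.1 A single scale

**Theorem 3.1.** *Under Assumption 1, if $|f|\le B$, the projection for $\mu$ satisfies $\|\bar f\|_\infty\le C(\alpha)e^{4B}$.*

No smoothness of $f$ is needed. For the designs considered here, one may therefore replace $B$ by $C(\alpha)e^{4B}$ in the procedure of (Leblanc & Letué 2006). Under their other assumptions, the minimum in their oracle inequality then runs over the whole collection.

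Some exponential in $B$ is necessary. Suppose that $S$ contains the function $x$ and consists of $\beta$-Hölder functions. For $e^B\ge12$, take $f=B$ on $[0,e^{-B}]$ and $f=-B$ elsewhere. By (2.1), the probability density proportional to $e^{\bar f_S}$ has mean at most $e^{-B}$. It is thus at least $e^B/4$ somewhere in $[0,2e^{-B}]$, and it is at most $e^B/12$ somewhere in $[0,12e^{-B}]$. Equivalence of norms on $S$ gives $\|\bar f_S\|_\infty\ge c(S)e^{\beta B}$.

### 3.2 Locally refined models

**Theorem 3.2.** *Let $0\le\rho<1$ and $e^{2B}<R_\rho$. There is a constant $C(B,\rho)$ such that, whenever $|f|\le B$, $\Delta\in\mathcal P(\rho)$ and $S=Q(\Delta)$,*
$$\|\bar f_S\|_\infty\le C(B,\rho),\qquad D^*(f,S)\le C(B,\rho)\dim S .$$

Two simpler statements hold on arbitrary knots.

**Proposition 3.1.** *Let $|f|\le B$.*

1. *If $S$ is the space of continuous piecewise linear functions on a partition, then $\|\bar f_S\|_\infty\le e^{2B}+B+2$.*
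2. *If $S$ is a spline space of degree $d$ and $B\le1/(8\Lambda_d^2)$, then $\|\bar f_S\|_\infty\le4\Lambda_dB$.*

## 4 Lower bounds on graded models

The condition of Theorem 3.2 is exact.

**Theorem 4.1.** *If $0\le\rho<1$ and $e^{2B}\ge R_\rho$, then*
$$\sup_{\Delta\in\mathcal P(\rho)}\ \sup_{|f|\le B}\|\bar f_{Q(\Delta)}\|_\infty=\infty .$$
*For $\rho=0$ this remains true with the supremum restricted to dyadic partitions.*

Let $\Delta_L$ have knots $0,2^{-L},\dots,1/4,1/2,1$. This is a balanced tree with a single branch, and $Q_L=Q(\Delta_L)$ has dimension $2L+3$.

**Theorem 4.2.**

1. *Let $e^{2B}>109$. Put $f=B$ on $\bigcup_{j\ge1}2^{-j}[3/2,5/3]$ and $f=-B$ elsewhere. There are $c,\gamma>0$ such that, for all large $L$,*
$$\|\bar f_{Q_L}\|_\infty\ge c\,2^{\gamma L},\qquad D^*(f,Q_L)\ge c\,2^{\gamma L}.\tag{4.1}$$
2. *For every $\gamma\in(0,1)$, some two-valued Riemann integrable $f$ satisfies (4.1).*
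3. *For every $|f|\le B$ and every $L$, $\|\bar f_{Q_L}\|_\infty\le Ce^{2B}2^L$.*

By Proposition 2.1, inequality (1.1) is false for these models, even with $\dim S$ replaced by any power of it. In part 2, the single branch has an estimation error almost of the order $2^L/n$ of the complete tree.

Higher smoothness and slower refinement do not remove the phenomenon.

**Theorem 4.3.** *Let $d\ge2$ and $0<\rho<1$. Let $S_L$ be the space of $C^{d-1}$ splines of degree $d$ on $[0,1]$ with interior knots $\rho^L,\dots,\rho$. There are a bounded Riemann integrable $f$ and $c>0$ such that, for all large $L$,*
$$\|\bar f_{S_L}\|_\infty\ge e^{cL},\qquad D^*(f,S_L)\ge e^{cL}.$$

Together with Proposition 3.1, this shows that stability over all knot sequences holds for every $B$ in degree one. In each degree $d\ge2$ it has a finite positive critical value of $B$.

These results have three limits. The lower bounds concern spline models, and we do not treat subtrees of a Daubechies basis. They concern the risk in excess of the approximation error, as $n\to\infty$ with $L$ fixed, so they do not exclude an oracle inequality with leading constant larger than one. Finally, we do not determine the best exponent in Theorem 3.1.

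## 5 Proofs

Adding a constant to $f$ adds the same constant to $\bar f$ and leaves $D^*$ unchanged. After such a shift we write $p=e^f$, $h=\bar f$ and $q=e^h$.

### 5.1 Proof of Theorem 3.1

Shift so that $1/R\le p\le1$. Pointwise,
$$(q-p)h\ge|h|/R-1.\tag{5.1}$$
For $h<0$ this follows from $|h|e^h\le1$, and for $h\ge0$ from $(e^h-1)h\ge h^2$. Taking $v=h$ in (2.1), we note for later use that in *every* model
$$\int|h|\,d\mu\le R.\tag{5.2}$$

The orthogonal projection $\Pi$ on $S$ has a kernel bounded by $\alpha^3D\,\mathbf 1_{|x-y|\le\alpha/D}$. As in the linear theory (Douglas, Dupont & Wahlbin 1975), we exploit this locality. Let $\omega(x)=\exp(-\varepsilon D|x-x_0|)$ with $\varepsilon\le1$, so that $\int\omega\,d\mu\le C/(\varepsilon D)$. For $v\in S$,
$$|\Pi(\omega v)-\omega v|(x)=\Big|\int\Pi(x,y)(\omega(y)-\omega(x))v(y)\,d\mu(y)\Big|\le C\varepsilon D\int_{|y-x|\le\alpha/D}\omega|v|\,d\mu.\tag{5.3}$$

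First take $v=1$ and a small constant $\varepsilon$. Then $\omega/2\le\Pi\omega\le3\omega/2$, and (2.1) gives $\int q\omega\,d\mu\le3\int p\omega\,d\mu$. Since $x_0$ is arbitrary,
$$D\int_{|x-y|\le\alpha/D}(p+q)(x)\,d\mu(x)\le C\qquad\text{for all }y .$$

Now let $\varepsilon$ be arbitrary and test (2.1) with $\Pi(\omega h)$. By (5.1), (5.3), Fubini's theorem and the last bound,
$$\frac1R\int\omega|h|\,d\mu-\int\omega\,d\mu\le\int(q-p)\omega h\,d\mu\le C\varepsilon\int\omega|h|\,d\mu .$$
Choosing $\varepsilon=c/R$ gives $D\int\omega|h|\,d\mu\le CR^2$. Hence $|h(x_0)|=|\Pi h(x_0)|\le CR^2$. □

### 5.2 Proof of Proposition 3.1

For part 1, shift so that $1\le p\le R$. Let $H=\max h$ and $\Omega=H-\min h$, and suppose $\Omega>0$. Test (2.1) with the hat functions at a knot where $h$ is minimal and at one where it is maximal. This gives
$$\frac12\le e^H\int_0^1ue^{-\Omega u}du\le\frac{e^H}{\Omega^2},\qquad \frac R2\ge e^H\int_0^1(1-u)e^{-\Omega u}du\ge\frac{e^H}{\Omega+2},$$
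the last step using $e^{-u}\ge1-u$. So $\Omega^2\le R(\Omega+2)$, whence $\Omega\le R+2$. Since $\int q=\int p$, the function $\bar f_S$ takes a value in $[-B,B]$, and the claim follows.

For part 2, make no shift and let $\Pi$ be the orthogonal projection on $S$. Equation (2.1) reads $h=\Pi(p-1)-\Pi(e^h-1-h)$. If $\|h\|_\infty\le\beta:=4\Lambda_dB$, Shadrin's theorem bounds the right side by $\Lambda_d(2B+\beta^2)\le\beta$. Brouwer's theorem places the unique solution in this ball. □

### 5.3 Proof of Theorem 3.2

#### 5.3.1 The normal equations

Here and in Section 5.4 we shift so that $1\le p\le R$. The knots are $t_0<\dots<t_N$, and cell $i$ is $[t_{i-1},t_i]$, with length $\ell_i$. For a function $g$ on $[0,1]$ put
$$A(g)=\int_0^1(1-u)^2g\,du,\qquad E(g)=\int_0^1u(1-u)g\,du,\qquad F(g)=\int_0^1u^2g\,du .$$
A subscript $i$ means that the function is read on cell $i$, in the coordinate $u=(x-t_{i-1})/\ell_i$. In the Bernstein basis, (2.1) becomes
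$$E_i(q)=E_i(p),\tag{5.4}$$
$$\ell_iF_i(q)+\ell_{i+1}A_{i+1}(q)=\ell_iF_i(p)+\ell_{i+1}A_{i+1}(p).\tag{5.5}$$
At the two end knots the term of the missing cell is omitted. By (5.4), Lemma 6.1 applies to $h$ on every cell.

For $s,s'\in[0,1]$, $a=2s-1$, $b=2s'-1$ and $1\le p\le R$, direct integration gives
$$\int_0^1p(u)(u-s)(u-s')\,du\ge\frac{1+3ab}{12}-\frac{R-1}{48}|b-a|^3.\tag{5.6}$$
Equality holds if $p=R$ between $s$ and $s'$, and $p=1$ elsewhere. Taking $s=1/2$ and $s'\in\{0,1\}$ yields
$$A(p)-E(p)\ge\frac{5-R}{24},\qquad F(p)-E(p)\ge\frac{5-R}{24}.\tag{5.7}$$

#### 5.3.2 The values at the knots are bounded below

Suppose that $M=-\min_ih(t_i)\to\infty$ along a sequence of admissible partitions and functions. Renumber the knots so that the minimum is at $t_0$. By diagonal extraction we may assume that:

- the index sets converge to an interval of $\mathbb Z$;
- $(h(t_i)_-/M)^{1/2}\to y_i\in[0,1]$, where $y_0=1$;
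- on cell $i$, $p$ converges weak-$*$ to a function $p_i$ with values in $[1,R]$ and moments $A_i,E_i,F_i$;
- the lengths, divided by the total length of the cells adjacent to $t_0$, converge to limits again written $\ell_i$.

If $\rho>0$ these limits are positive and finite. If $\rho=0$ we use only the cells adjacent to $t_0$.

When $y_i>0$, Lemma 6.1(iii) and its mirror image give
$$A_{i+1}(q)\to E_{i+1}y_{i+1}/y_i,\qquad F_i(q)\to E_iy_{i-1}/y_i .$$
So (5.5) becomes a linear equation:
$$\ell_i(F_iy_i-E_iy_{i-1})+\ell_{i+1}(A_{i+1}y_i-E_{i+1}y_{i+1})=0\qquad\text{if }y_i>0.\tag{5.8}$$
If $\rho=0$, then $R<5$, and (5.8) at $i=0$ contradicts (5.7).

Let $\rho>0$. Choose $\theta\in(0,1)$ such that $R<R_\sigma$, where $\sigma=\theta\rho$. Put
$$k=\tfrac12(\sigma+1/\sigma),\qquad z_i=\theta^{|i|}y_i^k/\ell_i .$$
At a leftmost knot, use $\ell_{i+1}$ in place of $\ell_i$ in this definition. Multiply (5.8) by $z_i$ and sum. The series converges absolutely, and regrouping by cells gives
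$$\sum_i\ell_i\int_0^1p_i(u)\big(y_{i-1}(1-u)-y_iu\big)\big(z_{i-1}(1-u)-z_iu\big)\,du=0.\tag{5.9}$$

A term vanishes if $y_{i-1}=y_i=0$, and is positive if exactly one of these is zero. If neither is zero, the term is a positive multiple of the integral in (5.6), with
$$a=\tanh\xi,\quad b=\tanh\zeta,\qquad \xi=\tfrac12\log\frac{y_{i-1}}{y_i},\quad\zeta=\tfrac12\log\frac{z_{i-1}}{z_i}.$$
Here $|\zeta-k\xi|\le\frac12\log(1/\sigma)$. Lemma 6.2 gives $(R_\sigma-1)|b-a|^3\le4(1+3ab)$. Since $R<R_\sigma$, the term is positive. As $y_0=1$, this contradicts (5.9).

Hence all values at the knots are at least $-M_0$, for some $M_0=M_0(R,\rho)\ge0$.

#### 5.3.3 The values at the knots are bounded above

Take the knot with the largest value of $h$. By (5.5), one adjacent cell, oriented so that this knot is $u=0$, has $A(q)\le A(p)\le R/3$. On this cell $h(0)\ge h(1)$, so $q(u)\ge q(1-u)$ for $u\le1/2$. Thus $F(q)\le A(q)$ and
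$$\int_0^1q=A(q)+2E(q)+F(q)\le R .$$

Write $h(u)=(1-u)h(0)+uh(1)-\beta u(1-u)$, and suppose that $h(0)\to\infty$ along a sequence. Jensen's inequality gives $\int_0^1h\le\log R$. Since $h(1)\ge-M_0$, we get $\beta\to\infty$, and the maximum of $h$ on the cell is $h(0)$.

The oscillation of $h$ is at most $h(0)+M_0+\beta/4$, so Lemma 6.1(i) forces $\beta/h(0)\to\infty$. Therefore $q\to0$ uniformly on compact subsets of $(0,1)$. As $\int_0^1q\le R$, it follows that $E(q)\to0$, contrary to (5.4).

Lemma 6.1(ii) now bounds $h$ on every cell, and (2.2) bounds $D^*$. □

### 5.4 Proofs of Theorems 4.1 and 4.2

#### 5.4.1 A recursive inequality

Put $w_i=A_i(q)-A_i(p)$. The equation at $t_0$ gives $w_1=0$. By Cauchy-Schwarz, $F_i(q)\ge E_i(q)^2/A_i(q)$. So (5.4) and (5.5) give
$$w_{i+1}\le\frac{\ell_i}{\ell_{i+1}}\Big(F_i(p)-\frac{E_i(p)^2}{A_i(p)+w_i}\Big)\le\frac{\ell_i}{\ell_{i+1}}\,\frac R3.\tag{5.10}$$

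Suppose that, on a run of cells, $\ell_i/\ell_{i+1}=\rho>0$ and $p$ has the same profile, with moments $A,E,F$. Then
$$w_{i+1}\le\Phi(w_i),\qquad\Phi(w)=\rho\Big(F-\frac{E^2}{A+w}\Big).$$
The map $\Phi$ is increasing and concave on $(-A,\infty)$, it is bounded above, and $\Phi(0)>0$. It has a unique positive fixed point $w_*$, which attracts $[0,\infty)$.

Put $r_*=E/(A+w_*)$. The fixed point equation says that $r_*$ is a root of
$$\chi(r)=E-(A+\rho F)r+\rho Er^2=-(1+r)(1+\rho r)\int_0^1p(u)\Big(u-\frac r{1+r}\Big)\Big(u-\frac1{1+\rho r}\Big)du.\tag{5.11}$$
It is the smaller root, because $r_*<E/A$ and $\chi(E/A)<0$. The roots have product $1/\rho$. Hence, for $r<\rho^{-1/2}$, the numbers $r_*-r$ and $\chi(r)$ have the same sign.

For $1\le r<\rho^{-1/2}$, let $p^{(r)}$ be the profile equal to $R$ on $[r/(1+r),1/(1+\rho r)]$ and to $1$ elsewhere. The equality case of (5.6) shows that:

- for $p^{(1)}$, the numbers $r_*-1$ and $R-R_\rho$ have the same sign;
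- for $p^{(r)}$, we have $r_*>r$ when $R$ is large enough.

#### 5.4.2 Proof of Theorem 4.1

It suffices to take $R=R_\rho$. Suppose that all the projections satisfy $\|h\|_\infty\le T$, and let $\eta=\eta(T)$ be given by Lemma 6.1(iv).

If $\rho>0$, take $N$ cells with $\ell_i/\ell_{i+1}=\rho$, and the profile $p^{(1)}$ on each. Then $r_*=1$ and $w_i\le w_*$ for every $i$, so $A_i(q)\le E_i(q)$. Thus $h$ increases by at least $\eta$ across each cell. This is impossible when $N\eta>2T$.

If $\rho=0$, choose an integer $j\ge1$ with $5\cdot2^{-j}/3\le\eta$. Starting from $1$ and moving left, place consecutive cells of lengths $2^{-j},2^{-2j},\dots,2^{-Nj}$. These are dyadic intervals, and we complete them to a dyadic partition. On each cell take $p=1$ on the left half and $p=5$ on the right half, so that $A_i(p)=E_i(p)$. By (5.10),
$$A_i(q)-E_i(q)=w_i\le\eta$$
on $N-1$ consecutive cells. We get the same contradiction. □

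#### 5.4.3 Proof of Theorem 4.2

Part 3 follows from (5.2) and equivalence of norms for quadratics on each cell.

For parts 1 and 2, take $\rho=1/2$ and use one profile on all the intervals $[2^{-j},2^{1-j}]$, $j\ge1$. In part 1 the profile is $p^{(1)}$, and we choose $r\in(1,r_*)$. In part 2 it is $p^{(r)}$, with $r=2^{\gamma/2}$ and $R$ so large that $r<r_*$. It remains to prove (4.1) with $2^\gamma=r^2$. Constants below do not depend on $L$.

*The projection.* Fix $r_1\in(r,r_*)$. The first two cells of $\Delta_L$ have equal lengths, so $w_2\le R/3$. After that, $w_{i+1}\le\Phi(w_i)$. Hence there is an index $i_0$, independent of $L$, such that
$$A_i(q)\le E_i(q)/r_1\qquad(i\ge i_0).\tag{5.12}$$
By Lemma 6.1(iv), $h(t_{i-1})<h(t_i)$ on these cells.

There is a constant $M_0$ such that, on these cells,
$$h(t_i)\le-M_0\quad\Longrightarrow\quad h(t_{i-1})\le r^2h(t_i).\tag{5.13}$$
Otherwise Lemma 6.1(iii) would give a sequence of cells along which $A(q)/E(q)$ has a limit at least $1/r$, contrary to (5.12).

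By (5.2), $h$ is bounded on the last cell $[1/2,1]$. Move left from there. As long as the values at the knots stay above $-M_0$, parts (ii) and (iv) of Lemma 6.1 show that they fall by a fixed amount at each step. So they pass below $-M_0$ in a bounded number of steps, and then (5.13) applies. For large $L$, we obtain
$$h(t_i)\le-M,\qquad M=cr^{2L},\qquad i=i_0,\ i_0+1,\ i_0+2 .$$

*The estimation error.* Consider the two cells adjacent to $t_{i_0+1}$, with $u=0$ at this knot. By (5.4) and (5.5), $\int_0^1q\le C$ on each. Since $\max h\ge0$ on each, we can write there
$$h(u)=H-\beta(u-s)^2,\qquad 0<s<1,\quad\beta\ge M,$$
with $H,\beta,s$ depending on the cell. Define $v\in Q_L$ as $(1-u)(1-u/s)$ on these two cells and as zero elsewhere. Integration by parts gives
$$\int_0^1qv^2\le s^{-2}\int_0^1(u-s)^2q\le\frac1{2\beta s^2}\int_0^1q\le\frac C{Ms^2}.$$
On the other hand,
$$\int_0^1pv^2\ge s^{-2}\int_0^1(1-u)^2(u-s)^2du\ge\frac1{80s^2}.$$
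By (2.2), $D^*(f,Q_L)\ge cM$. □

### 5.5 Proof of Theorem 4.3

We construct an unbounded spline $h$ on the infinite knot sequence such that $q=e^h$ has the same B-spline moments as a function $p$ bounded above and away from zero. We then show that the projections $h_L$ of $f=\log p$ on $S_L$ approach $h$.

Let $N_j(x)=N_0(\rho^{-j}x)$, $j\in\mathbb Z$, be the B-splines of degree $d$ with knots $\rho^{\mathbb Z}$. The support of $N_j$ is $[\rho^{j+d+1},\rho^j]$. We use their positivity, partition of unity, local linear independence and recurrence formulas (de Boor 2001). Put $\tau=\rho^2$, and call an interval $[\tau x,x]$ a *period*.

#### 5.5.1 A nonnegative self-similar spline

For $\lambda>0$ define
$$e_\lambda=\sum_{j\text{ even}}\lambda^jN_j,\qquad o_\lambda=\sum_{j\text{ odd}}\lambda^jN_j,\qquad\Gamma_\lambda=o_\lambda/e_\lambda .$$
Since $d\ge2$, these functions are positive and $C^1$. The first two are multiplied by $\lambda^2$ under $x\mapsto\tau x$, so $\Gamma_\lambda$ is invariant. By local linear independence, each level set of $\Gamma_\lambda$ has finitely many points per period. Let $Z$ be the set where $\Gamma_{1/\rho}$ attains its maximum or its minimum.

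For fixed $x$, the quantity $(e_\lambda o_\lambda'-e_\lambda'o_\lambda)(x)$ is a Laurent polynomial in $\lambda$. We claim that it is nonzero. If $\rho^{j+1}\le x<\rho^j$, its coefficient of $\lambda^{2j-1}$ is $\pm(N_jN_{j-1}'-N_j'N_{j-1})(x)$, and
$$\frac{N_j'(x)}{N_j(x)}=-\frac d{\rho^j-x}<-\frac d{\rho^{j-1}-x}\le\frac{N_{j-1}'(x)}{N_{j-1}(x)} .$$
For the last inequality, a B-spline with support $[\xi,\xi']$ equals $(x-\xi)P_1+(\xi'-x)P_2$ and has derivative $d(P_1-P_2)$, where $P_1,P_2\ge0$. This proves the claim.

We can therefore fix $\lambda\in(1,1/\rho)$ such that $\Gamma_\lambda'$ has no zero in $Z$. Let $t$ maximize $\Gamma_\lambda$. Then $t\notin Z$, and
$$g=\Gamma_\lambda(t)e_\lambda-o_\lambda\ge0,\qquad g(\tau x)=\lambda^2g(x).$$

The zeros of $g$ are exactly the points $\tau^kt$. Indeed, with two zeros per period, $g'$ would have at least $4m-O(1)$ sign changes on $m$ periods. By Rolle's theorem so would $g^{(d)}$, which has only $2m+O(1)$ constant pieces there.

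#### 5.5.2 The function $f$

Let $\nu\le d$ be the larger of the two one-sided orders of vanishing of $g$ at $t$. The spline $\vartheta=\sum_jjN_j$ satisfies $\vartheta(\tau x)=\vartheta(x)+2$. Set
$$h=-g+\frac{\log\lambda}\nu\,\vartheta,\qquad q=e^h .$$
Then
$$q(\tau^ky)=\lambda^{(2k+\vartheta(y))/\nu}\exp\big(-\lambda^{2k}g(y)\big).$$
For large $k$ let $U_k=\tau^k[t-\lambda^{-k/d},t+\lambda^{-k/d}]$. By Laplace's method,
$$\tau^{-k}\int_{U_k}q\to c_0>0,\qquad q\le C\exp(-c\lambda^k)\ \text{ between }U_{k+1}\text{ and }U_k.\tag{5.14}$$
Consequently $\rho^{-j}\int qN_j$ tends to $c_0e_{1/\rho}(t)$ along even $j$ and to $c_0o_{1/\rho}(t)$ along odd $j$.

Since $t\notin Z$, the function $o_{1/\rho}-\Gamma_{1/\rho}(t)e_{1/\rho}$ takes both signs. So there is a positive step function $p^*$ on $[\tau,1]$ with
$$\int_\tau^1p^*e_{1/\rho}=c_0e_{1/\rho}(t),\qquad\int_\tau^1p^*o_{1/\rho}=c_0o_{1/\rho}(t).$$
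Extend it by $p^*(\tau x)=p^*(x)$. These two integrals then equal $\rho^{-j}\int_0^\infty p^*N_j$ for even and odd $j$ respectively. Hence
$$\delta_j:=\rho^{-j}\Big|\int_0^1(p^*-q)N_j\Big|\to0 .$$

We now pass slowly from $q$ to $p^*$ as $x\to0$. For $x_0,\eta\in(0,1)$, let $\varepsilon(x)=\min(1,(x_0/x)^\eta)$, and for $j\ge-d$ put
$$b_j=\rho^{-j}\int_0^1\varepsilon\,(p^*-q)N_j .$$
On the support of $N_j$ we have $|\varepsilon/\varepsilon(\rho^j)-1|\le C\eta$. Therefore $|b_j|\le\varepsilon(\rho^j)(C\eta+\delta_j)$, with $C$ independent of $x_0$ and $\eta$.

By local linear independence there is a function $\tilde N$, polynomial on $[\rho^{d+1},\rho^d]$ and zero elsewhere, with $\int\tilde NN_j=\mathbf 1_{j=0}$. Define
$$\psi(x)=\sum_{j\ge-d}b_j\tilde N(\rho^{-j}x),\qquad p=(1-\varepsilon)q+\varepsilon p^*-\psi .$$
By construction,
$$\int_0^1(p-q)N_j=0\qquad\text{for all }j.\tag{5.15}$$

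On the support of its $j$-th term, $|\psi|\le C\varepsilon\,(\eta+\delta_j)$. Choose $\eta$ and $x_1$ so small that $|\psi|\le\varepsilon p^*/2$ on $(0,x_1]$, whatever $x_0$ is. Then choose $x_0$ so small that $\varepsilon\le1/2$ and $|\psi|\le q/4$ on $[x_1,1]$.

With these choices $p$ is bounded away from zero. It is bounded above because $\varepsilon=1$ near $0$. Its discontinuities accumulate only at $0$, so $f=\log p$, with any value at $0$, is bounded and Riemann integrable.

#### 5.5.3 Convergence of the projections

Let $q_L=e^{h_L}$. For a spline $s=\sum_js_jN_j$ and $0\le J\le L-2d$, put $s^J=\sum_{j<J}s_jN_j\in S_L$. This function equals $s$ on $[\rho^J,1]$ and vanishes on $(0,\rho^{J+d}]$. On the remaining interval $T_J=[\rho^{J+d},\rho^J]$,
$$|s|+|s^J|\le C\rho^{-J}\int_{T_J}|s|,\qquad\int_{T_J}(p+q+q_L)\le C\rho^J.\tag{5.16}$$
The first bound follows from equivalence of norms and scaling. The second follows from (2.1) and (5.15), since all the B-splines which are nonzero on $T_J$ belong to $S_L$.

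Let $m_J=\int_0^{\rho^J}|h_L|$. Test (2.1) with $h_L-h_L^J$. As in (5.1), $(q_L-p)h_L\ge c|h_L|-C$, so (5.16) gives
$$c\,m_{J+d}\le C\rho^J+C(m_J-m_{J+d}).$$
We use the hole-filling device of (Widman 1971). Moving $Cm_{J+d}$ to the left gives $m_{J+d}\le\theta_0m_J+C\rho^J$ with $\theta_0<1$. Since $m_0\le C$ by (5.2), $m_J$ decays geometrically, uniformly in $L$. Also $\int_0^{\rho^J}|h|\le C(\lambda\rho)^J$, and $\lambda\rho<1$.

Take $J=L-2d$. By (2.1) and (5.15), $\int(q-q_L)(h-h_L)^J=0$. Using (5.16) again, we find $\theta<1$ such that
$$4\int_{\rho^J}^1(\sqrt q-\sqrt{q_L})^2\le\int_{\rho^J}^1(q-q_L)(h-h_L)\le C\int_{T_J}|h-h_L|\le C\theta^L.\tag{5.17}$$

#### 5.5.4 End of the proof

Take $k=\lfloor c_1L\rfloor$, with $c_1\in(0,1/4)$ so small that $\theta^L\le\tau^k\lambda^{-k}$. Let $L$ be large.

By (5.14) and (5.17), $\int_{U_k}q_L\ge c\tau^k$. So $q_L(x)\ge c\lambda^{k/d}$ at some $x\in U_k$. On the cell $I$ containing $x$, Markov's inequality for polynomials gives $|h_L'|\le C\|h_L\|_\infty/|I|$. With (5.16), this yields
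$$C|I|\ge\int_Iq_L\ge\frac{c\,|I|\,q_L(x)}{1+\|h_L\|_\infty}.$$
Hence $1+\|h_L\|_\infty\ge c\lambda^{k/d}$, which is the first assertion.

The supports of $N_0,\dots,N_{d+2}$ cover $2d+3$ cells, which contain at most $d+2$ of the points $\tau^it$. So some nonzero combination $v$ of these $d+3$ functions vanishes at all such points. Put $v_k(x)=v(\tau^{-k}x)\in S_L$. Then $\int pv_k^2\ge c\tau^k$. Since $v$ is Lipschitz, (5.14) and (5.17) give
$$\int q_Lv_k^2\le2\int qv_k^2+C\theta^L\le C\tau^k\lambda^{-2k/d}.$$
By (2.2), $D^*(f,S_L)\ge c\lambda^{2k/d}$. □

## 6 Appendix

### 6.1 Exponentials of quadratics

**Lemma 6.1.** *Consider quadratics $h$ on $[0,1]$ such that $1/6\le E(e^h)\le R/6$. Write $H=\max h$ and $\Omega=H-\min h$.*

*(i) We have $0\le H\le C(R)+2\log(1+\Omega)$.*

*(ii) If $|h(0)|,|h(1)|\le T$, then $\|h\|_\infty\le C(T,R)$.*

*(iii) If $h_n(0)\to-\infty$ and $h_n(1)_-/h_n(0)_-\to y^2$, with $0\le y<\infty$, then $A(e^{h_n})/E(e^{h_n})\to y$.*

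*(iv) If $A(e^h)\le E(e^h)$, then $h(0)<h(1)$. For every $T$ there is $\eta>0$ such that $\|h\|_\infty\le T$ and $A(e^h)-E(e^h)\le\eta$ imply $h(1)-h(0)\ge\eta$.*

*Proof.* (i) The lower bound follows from $E(e^h)\le e^H/6$. Since $|h'|\le4\Omega$, we have $h\ge H-1$ on an interval of length $\ell=1/(4+4\Omega)$. Thus $E(e^h)\ge e^{H-1}\ell^2/6$, which gives the upper bound.

(ii) With bounded end values, $E(e^h)$ tends to $\infty$ or to $0$ as the coefficient of $u(1-u)$ tends to $+\infty$ or to $-\infty$.

(iii) By (i), $\Omega_n\to\infty$ and $H_n=o(\Omega_n)$. Every subsequence has a further one along which $(H_n-h_n)/\Omega_n$ converges to a quadratic $g$ with minimum $0$ and maximum $1$. For $j=0,1$ we have $g(j)=\lim h_n(j)_-/\Omega_n$, so $g(1)=y^2g(0)$.

Let $\pi_n$ be the probability measure proportional to $(1-u)e^{h_n}du$, and let $\bar u_n$ be its mean. The ratio to be studied is $(1-\bar u_n)/\bar u_n$. The normalizing constant is at least $1/6$, so $\pi_n$ concentrates on the zeros of $g$.

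If $g$ has a single zero $s$, then $g(0)>0$ and $\bar u_n\to s$. Either $s=1$ and $y=0$, or $g$ is a multiple of $(u-s)^2$. In both cases $y=(1-s)/s$, as required.

Otherwise $g=4u(1-u)$. Then $h_n$ is eventually convex and decreasing on $[0,1/4]$. Since $h_n(0)\to-\infty$, no mass remains near $0$, so $\bar u_n\to1$. Convexity also gives $h_n(1)=H_n\ge0$, so $y=0$.

(iv) If $h(0)\ge h(1)$, then $h(u)\ge h(1-u)$ for $u\le1/2$. Hence
$$A(e^h)-E(e^h)=\int_0^1(1-u)(1-2u)e^hdu\ge\int_0^{1/2}(1-2u)^2e^{h(1-u)}du>0 .$$
This proves the first statement. The second follows by compactness. □

### 6.2 An inequality for hyperbolic tangents

**Lemma 6.2.** *Let $0<\sigma<1$, $\zeta_0=\frac12\log(1/\sigma)$ and $k=\frac12(\sigma+1/\sigma)$. If $|\zeta-k\xi|\le\zeta_0$, then $a=\tanh\xi$ and $b=\tanh\zeta$ satisfy*
$$|b-a|^3\le\Big(\frac{1-\sigma}{1+\sigma}\Big)^3(1+3ab).$$

*Proof.* Put $b_0=\tanh\zeta_0=(1-\sigma)/(1+\sigma)$ and note that $k=\cosh2\zeta_0$. The case $a=b$ is clear, and by changing both signs we may assume $\zeta>\xi$. The function $b\mapsto(b-a)^3-b_0^3(1+3ab)$ is convex on $[a,1)$ and negative at $a$. So it suffices to treat the largest admissible value, $\zeta=\zeta_0+k\xi$.

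Along this line, on the interval where $\delta=\zeta-\xi=\zeta_0+(k-1)\xi$ is positive, put $\Theta(\xi)=(1+3ab)/(b-a)^3$. Differentiation gives
$$\Theta'=\frac{3(1-b^2)(1+2ab+a^2)}{(b-a)^4}\,(W-k),\qquad W=\frac{(1-a^2)(1+2ab+b^2)}{(1-b^2)(1+2ab+a^2)} .$$
Here $1+2ab+a^2=1-b^2+(a+b)^2>0$. Using
$$\cosh2\delta=1+\frac{2(b-a)^2}{(1-a^2)(1-b^2)},$$
we find
$$W-\cosh2\delta=\frac{2a(b-a)\big[(1-b^2)(1+a^2)+(1-a^2)(1+ab)\big]}{(1-a^2)(1-b^2)(1+2ab+a^2)} .$$
This has the sign of $\xi$, and so does $\cosh2\delta-k$. Thus $\Theta'$ has the sign of $\xi$, and $\Theta\ge\Theta(0)=b_0^{-3}$. □

### 6.3 Proof of Proposition 2.1

The convex functions $K(f,\cdot)$ on $S$ converge pointwise to their Lebesgue version, which has a unique minimizer. Hence $\bar f_{S,n}\to\bar f_S$.

By (2.1), the negative log-likelihood at $\bar f_{S,n}+v/\sqrt n$, minus its value at $v=0$, is $G_n(v)-Z_n(v)$, where
$$G_n(v)=n\big(K(f,\bar f_{S,n}+v/\sqrt n)-K(f,\bar f_{S,n})\big),\qquad Z_n(v)=\frac1{\sqrt n}\sum_i(Y_i-e^{f(x_i)})v(x_i).$$
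Locally uniformly, $G_n(v)\to\frac12\int e^{\bar f_S}v^2$. By Lyapunov's theorem, $Z_n$ converges in law to a centred Gaussian linear form $Z$ with variance $\int e^fv^2$.

By convexity, the minimizer $\hat v_n$ exists with probability tending to one and converges in law to $\sum_jZ(v_j)v_j$. So $G_n(\hat v_n)$ converges in law to $\frac12\sum_jZ(v_j)^2$, whose mean is $D^*(f,S)/2$.

Finally, (1.1) implies $\mathbb E(G_n(\hat v_n)\mathbf 1_{\Omega_n})\le C(B)\dim S+O(1/n)$. Since $G_n\ge0$, Fatou's lemma gives the last assertion. □
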